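# Boundary Mass under Non-Invertible Representations: A Pushforward Law and Its Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary mass is the first-order probability of a thin tube around a decision boundary. Zhang et al. [2026] computed how it changes under a diffeomorphism, but feature extractors change dimension, fold their inputs, and lose rank. We prove a pushforward law for every locally Lipschitz map $T:\mathbb R^d\to\mathbb R^m$ and every input density. At almost every translate of the boundary, boundary mass equals a boundary-normal integral plus an explicit nonnegative defect. We then find the exact smoothness that forces the defect to vanish. For a map of smoothness $s$ and a boundary of smoothness $r$, the deciding quantity is

$$\theta=\frac{\kappa}{\min\{r,s\}}+\frac{d-\kappa}{s},\qquad \kappa=\min\{d,m-1\}.$$

If $\theta\le1$, the normal integral is correct at almost every translate. If $\theta>1$, it can be wrong at almost every translate, even for Gaussian inputs. If $\theta<1$, the boundary is a hypersurface, and the density is continuous with compact support, the exceptional translates have dimension at most $m-1+\theta$, and this is attained. A further result treats a prescribed boundary, covers ReLU kinks, and contains the diffeomorphism law.

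## 1 Introduction

A feature extractor is rarely a change of coordinates. Pooling discards dimensions, wide layers place the data on a thin subset of feature space, and ReLU units collapse whole regions. The feature distribution may have no density at all. One can still count the features near a decision boundary, and we ask what this count measures.

Zhang et al. [2026] proposed the count as a label-budget diagnostic. Their main theorem concerns a $C^1$ diffeomorphism $T$ of $\mathbb R^d$, a region $A$ with $C^1$ boundary and unit normal $n$, and an input law $P$ whose density $p$ is continuous near $\partial A$. It gives the boundary mass of $T(A)$ under $Q=T_\#P$ as

$$2\int_{\partial A}p(x)\,\|DT(x)^{-\top}n(x)\|\,d\mathcal H^{d-1}(x).\tag{1}$$

Their extensions of (1) still require a bi-Lipschitz homeomorphism. For submersions they give the feature density but no boundary law, and they leave rank-deficient maps open.

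We remove invertibility and all restrictions on dimension and rank. The normal factor has a natural replacement, but the resulting formula can be false, even for a $C^\infty$ homeomorphism of the plane and a $C^1$ boundary. Most of this paper is devoted to determining when it is true.

**Contributions.**

- **A law for all Lipschitz representations:** at almost every translate of the boundary, boundary mass exists and equals a normal integral plus a defect (Theorems 1 and 2).
- **A sharp threshold:** for all $d,m,r,s$, the defect is forced to vanish if and only if $\theta\le1$. Below the threshold, we find the largest possible dimension of the exceptional set (Theorem 3).
- **A criterion for a prescribed head:** a one-sided normal formula holds exactly when no first-order tube mass comes from inputs far from the boundary (Theorem 4).

## 2 Effective Boundary Complexity without a Density

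Write $E_{\oplus t}=\{z:\operatorname{dist}(z,E)\le t\}$.

**Definition 1 (Boundary mass).** For a probability measure $Q$ on $\mathbb R^m$ and a closed set $S$, put

$$\mu_Q^+(S)=\lim_{t\downarrow0}\frac{Q(S_{\oplus t})}{t}$$

when the limit exists. A head $g=\mathbf 1_\Omega$ with $0<Q(\Omega)<1$ has effective boundary complexity $\psi_{\rm eff}(g,Q)=\mu_Q^+(\partial\Omega)/\min\{Q(\Omega),Q(\Omega^c)\}$.

Under the hypotheses of their tube theorem, this agrees with the surface integral of Zhang et al. Class probabilities pull back under any map, since $Q(\Omega)=P(T^{-1}\Omega)$. Only the numerator needs a transformation law.

**Definition 2 (Admissible boundary).** A closed, countably $\mathcal H^{m-1}$-rectifiable set $S\subset\mathbb R^m$ is *admissible* if some Radon measure $\eta\ll\mathcal H^{m-1}$ satisfies

$$\eta(B(z,t))\ge t^{m-1}\qquad(z\in S,\ 0<t\le1).$$

It is *$Q$-admissible* if $\eta$ can also be chosen with $\int\eta(B(z,R))\,dQ(z)<\infty$ for every $R$.

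The first condition is the standard one for Minkowski content [Ambrosio et al., 2000]. Compact Lipschitz hypersurfaces and closed subsets of finite unions of Lipschitz graphs are $Q$-admissible for every $Q$. This includes the boundaries of linear and ReLU heads. Closed $C^1$ hypersurfaces are admissible. Here and below, hypersurfaces are embedded, and "closed" means closed as a subset.

Let $\sigma=\mathcal H^{m-1}|_S$. Let $\nu$ be a Borel unit normal field on $S$, taken to be the classical normal when $S$ is $C^1$. Write $Q\ominus\lambda$ for the image of $Q\otimes\lambda$ under $(z,y)\mapsto z-y$. Write $\mathcal D\lambda$ for the density of the absolutely continuous part of a Radon measure $\lambda$.

**Theorem 1 (Boundary-tube constant for arbitrary feature laws).** Let $Q$ be any Borel probability measure on $\mathbb R^m$, and let $S$ be $Q$-admissible. For almost every $b\in\mathbb R^m$, the boundary mass of $S+b$ exists, is finite, and satisfies

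$$\mu_Q^+(S+b)=2\,\mathcal D(Q\ominus\sigma)(b).$$

We call $b$ the *shift*. For a linear probe, "almost every shift" means almost every intercept, whatever the weight vector. Section 5 shows that exceptional shifts do occur. The proofs of all four theorems are in the appendices.

## 3 Related Work

**Boundary diagnostics.** The closest work is Zhang et al. [2026], who introduced $\psi_{\rm eff}$, its tube estimator, and the law (1). Burfitt et al. [2026] measure decision-boundary volume through tubes. Lezeau and Lotz [2026] bound tube volumes for networks with Pfaffian activations.

**Boundary theory.** Admissible compact sets have a Minkowski content [Ambrosio et al., 2000]. Ambrosio et al. [2009] approximate mean densities of random sets by tubes in a weak sense. Villa [2014] obtains pointwise limits for locally bounded densities with a negligible discontinuity set. Theorem 1 is a pointwise statement of this type with no density assumption. For a flat boundary, Theorems 1 and 2 reduce to Lebesgue differentiation and the scalar coarea formula.

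**Critical values.** The shifts at which $T$ is tangent to the boundary are the critical values of $(x,z)\mapsto T(x)-z$. Sard-type theorems [Federer, 1969; Bates, 1993; Ferone et al., 2020] see only the smoothness $\min\{r,s\}$ of this map. They give the exponent $d/\min\{r,s\}$ in place of $\theta$. Our exponent is strictly smaller whenever $d\ge m$ and $r<s$, and it is optimal in all cases. The dimension bound uses Yomdin's method of local polynomial approximation [Yomdin, 1983; Yomdin and Comte, 2004], applied at one scale for the map and another for the boundary.

**Counterexamples.** For scalar maps, our defect measures the failure of a variant of the weak Sard property of Alberti et al. [2013], called the relaxed Sard property by Dribas et al. [2025]. Our examples combine two known devices: sums of Cantor staircases [Grinberg, 1985], and digit maps on Cantor sets of positive measure, as in Dribas et al. We divide the digits between the representation and the boundary.

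## 4 Representation Pushforward of Boundary Mass

What should replace $DT^{-\top}n$ when $DT$ has no inverse? The normal $\nu$ in feature space can always be pulled back, and $\|DT^\top\nu\|$ is the rate at which features cross the boundary. For a diffeomorphism, $\nu=\pm DT^{-\top}n/\|DT^{-\top}n\|$, so

$$\|DT^{-\top}n\|=\frac1{\|DT^\top\nu\|}.\tag{2}$$

The right side makes sense in all dimensions.

### 4.1 Pushforward law

Let $\Sigma_b$ be the set of $x\in T^{-1}(S+b)$ at which $DT(x)$ exists and $DT(x)^\top\nu(T(x)-b)\ne0$. Define the *normal integral*

$$\Lambda(b)=2\int_{\Sigma_b}\frac{p(x)}{\|DT(x)^\top\nu(T(x)-b)\|}\,d\mathcal H^{d-1}(x).$$

Restrict $P\otimes\sigma$ to the tangent pairs $\{(x,z):DT(x)^\top\nu(z)=0\}$, and let $\tau$ be its image under $(x,z)\mapsto T(x)-z$. The *defect* is $\Delta=2\,\mathcal D\tau\ge0$.

**Theorem 2 (Pushforward law).** Let $P$ have any Borel density $p$ on $\mathbb R^d$, let $T:\mathbb R^d\to\mathbb R^m$ be locally Lipschitz, and put $Q=T_\#P$. If $S$ is $Q$-admissible, then for almost every $b$,

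$$\mathcal H^{d-1}\big(T^{-1}(S+b)\setminus\Sigma_b\big)=0\qquad\text{and}\qquad\mu_Q^+(S+b)=\Lambda(b)+\Delta(b).$$

We say that the *normal law holds at $b$* if $\mu_Q^+(S+b)$ exists, is finite, and equals $\Lambda(b)$. Other shifts are *exceptional*.

The defect vanishes whenever the tangent pairs form a null set. This happens if $DT$ has rank $m$ almost everywhere, or if $S$ is a sphere and $DT\ne0$ almost everywhere. When tangent pairs have positive measure, smoothness becomes relevant.

### 4.2 Sharp smoothness threshold

For real $a\ge1$, write $a=j+\alpha$ with $j$ an integer and $0<\alpha\le1$, and put $\mathrm{Lip}^a=C^{j,\alpha}_{\rm loc}$. Thus $\mathrm{Lip}^1$ is the locally Lipschitz class, and $C^a\subset\mathrm{Lip}^a$ for integer $a$. A boundary has *order $r$* if countably many rotated graphs of $\mathrm{Lip}^r$ functions cover it up to an $\mathcal H^{m-1}$-null set. Polyhedral boundaries have every order.

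**Theorem 3 (Sharp threshold).** Let $d,m\ge1$ and $r,s\in[1,\infty)$. Put

$$\kappa=\min\{d,m-1\},\qquad\theta=\frac{\kappa}{\min\{r,s\}}+\frac{d-\kappa}{s}.$$

(i) If $\theta\le1$, the normal law holds at almost every shift for every density $p$, every $T\in\mathrm{Lip}^s$, and every $Q$-admissible $S$ of order $r$.

(ii) Suppose that $\theta<1$, $T\in\mathrm{Lip}^s$, $S$ is a closed $\mathrm{Lip}^r$ hypersurface, and $p$ is continuous with compact support. Then the exceptional shifts have Hausdorff dimension at most $m-1+\theta$. For some such $T,S,p$, boundary mass is infinite on a set of shifts of exactly this dimension.

(iii) If $\theta>1$, there are $T\in\mathrm{Lip}^s$ and a Lipschitz graph $S$ of class $\mathrm{Lip}^r$ such that, for every continuous positive density, $\mu_Q^+(S+b)>\Lambda(b)$ for almost every $b\in\mathbb R^m$.

**Geometric interpretation.** At a tangency, $DT$ has rank at most $\kappa$. Only that many input directions move the feature to first order, so only they feel the roughness of the boundary. The remaining directions feel the roughness of $T$ alone. For $d=m=2$, the threshold reads $s\ge2$ and $1/r+1/s\le1$.

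**Corollary 1 (Networks and smooth homeomorphisms).**

(a) Suppose $T$ is locally Lipschitz and real-analytic on an open set of full measure. For every density and every $Q$-admissible boundary of order $r\ge\kappa$, the normal law holds at almost every shift. For $1\le r<\kappa$, this fails for some linear map.

(b) For every $d\ge2$, there are a $C^\infty$ homeomorphism of $\mathbb R^d$ and a $C^{d-1}$ Lipschitz graph for which, with Gaussian inputs, almost every shift is exceptional.

Part (a) covers finite networks built from affine layers, ReLU, GELU, max-pooling, softmax attention, and layer normalization with a positive stabilizing constant. Indeed, two analytic functions on a connected open set either coincide or agree only on a null set, so taking maxima preserves the hypothesis. Part (b) shows that $C^\infty$ smoothness cannot replace analyticity at $r=\kappa$.

### 4.3 Prescribed heads

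A particular boundary may lie along a kink of $T$, and its two sides must then be measured separately. Put $u(x)=\operatorname{dist}(T(x),S)$ and $\Sigma=T^{-1}(S)$.

**Theorem 4 (One-sided law).** Let $T$ be locally Lipschitz, $S$ closed, and $\Sigma$ admissible in $\mathbb R^d$, with unit normal $n$. Let $p$ have compact support and be continuous at every point of $\Sigma$. Suppose the rates

$$a_\pm(x)=\lim_{h\downarrow0}\frac{u(x\pm hn(x))}{h}$$

exist at $\mathcal H^{d-1}$-almost every $x\in\Sigma$. With $1/0=\infty$ and $0\cdot\infty=0$, define

$$\Lambda_*=\int_\Sigma p\Big(\frac1{a_+}+\frac1{a_-}\Big)d\mathcal H^{d-1},\qquad\mathcal E=\lim_{L\to\infty}\limsup_{t\downarrow0}\frac{P(\{u\le t\}\setminus\Sigma_{\oplus Lt})}{t}.$$

Then

$$\Lambda_*\le\liminf_{t\downarrow0}\frac{Q(S_{\oplus t})}t\le\limsup_{t\downarrow0}\frac{Q(S_{\oplus t})}t=\Lambda_*+\mathcal E.$$

In particular, when $\Lambda_*<\infty$, we have $\mu_Q^+(S)=\Lambda_*$ if and only if $\mathcal E=0$.

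**Corollary 2.** For $p$ as in Theorem 4, $\mu_Q^+(S)=\Lambda_*<\infty$ in each of the following cases.

(a) $T$ is $C^1$, $S$ is a closed $C^1$ hypersurface, and $DT^\top\nu\ne0$ on $\Sigma$. Here $a_\pm=\|DT^\top\nu\|$.

(b) $T$ is continuous and affine on each of finitely many polyhedra covering $\mathbb R^d$, $S$ is a finite union of polyhedra, and $\Sigma$ has empty interior.

(c) $T$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$, $\Sigma$ is a closed $C^1$ hypersurface, and $T$ is differentiable at $\mathcal H^{d-1}$-almost every point of $\Sigma$. Here $1/a_\pm=\|DT^{-\top}n\|$.

Case (a) contains the law (1). Let $T$ be a diffeomorphism, $q$ the feature density, and $\chi$ a continuous cutoff. Applying (a) to $(T,\chi p)$ and to $(\mathrm{id},(\chi\circ T^{-1})q)$ computes the same tube limit twice. Now use (2) and let $\chi\uparrow1$.

### 4.4 Frozen-feature estimator

Let $Z_1,\dots,Z_N$ be independent samples from $Q$, and let $S=\partial\Omega$. For the head $g_b=\mathbf 1_{\Omega+b}$, the hard tube estimator of Zhang et al. is

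$$\widehat\psi=\frac{1}{N\varepsilon_N\widehat\beta}\sum_{i=1}^N\mathbf 1\{\operatorname{dist}(Z_i,S+b)\le\varepsilon_N\},$$

where $\widehat\beta$ is the smaller empirical class frequency.

**Corollary 3 (Consistency).** Let $Q$ be arbitrary and $S$ be $Q$-admissible. Suppose $\varepsilon_N\to0$ and $N\varepsilon_N\to\infty$. For almost every $b$ with $0<Q(\Omega+b)<1$, we have $\widehat\psi\to\psi_{\rm eff}(g_b,Q)$ in probability.

*Proof.* By Theorem 1, the tube count divided by $N\varepsilon_N$ has mean tending to $\mu_Q^+(S+b)$ and variance $O(1/(N\varepsilon_N))$. The law of large numbers handles $\widehat\beta$. ∎

The estimator therefore measures the defect as well as the normal integral.

## 5 Examples

In these examples $p$ is continuous and $p(0)>0$.

**Dimension change.** Let $T(x)=(x,0)$, and let $S$ be the line through the origin with normal $(\cos\vartheta,\sin\vartheta)$, where $\cos\vartheta\ne0$. Then $\mu_Q^+(S)=2p(0)/|\cos\vartheta|$. The map and the input boundary do not depend on $\vartheta$, so no formula in terms of $DT$ and $n$ alone can cover this case.

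**A kink.** For $T(x)=\max\{x,\alpha x\}$ with $0<\alpha<1$ and $S=\{0\}$, boundary mass is $p(0)(1+1/\alpha)$.

**Exceptional shifts.** Take $S=\{0\}\subset\mathbb R$. For $T(x)=\|x\|^2$ on $\mathbb R^2$, boundary mass is $\pi p(0)$, while $\Lambda(0)=0$. For the bi-Lipschitz map $T(x)=x(2+\sin\log|x|)$ of $\mathbb R$, the tube ratio has lower limit $2p(0)/3$ and upper limit $2p(0)$. Thus "almost every" cannot be replaced by "every" in Theorems 1, 2, or 3(i).

## 6 Conclusion

Boundary mass has a pushforward law for every Lipschitz representation. The exponent $\theta$ decides when smoothness reduces that law to a normal integral, and it gives the largest size of the exceptional set. Standard networks with linear or ReLU heads satisfy the normal law at almost every shift. These results identify the limit of the tube count. They give no convergence rate and make no claim about how well the count predicts label demand.

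## References

- G. Alberti, S. Bianchini, and G. Crippa. Structure of level sets and Sard-type properties of Lipschitz maps. *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 12:863–902, 2013.
- L. Ambrosio, V. Capasso, and E. Villa. On the approximation of mean densities of random closed sets. *Bernoulli*, 15:1222–1242, 2009.
- L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.
- S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.*, 117:279–283, 1993.
- M. Burfitt, J. Brodzki, and P. Dłotko. Understanding the geometry of deep learning with decision boundary volume. arXiv:2603.14768, 2026.
- R. V. Dribas, A. S. Golovnev, and N. A. Gusev. On the weak Sard property. arXiv:2503.23380, 2025.
- H. Federer. *Geometric Measure Theory*. Springer, 1969.
- A. Ferone, M. V. Korobkov, and A. Roviello. On some universal Morse–Sard type theorems. *J. Math. Pures Appl.*, 139:1–34, 2020.
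- E. L. Grinberg. On the smoothness hypothesis in Sard's theorem. *Amer. Math. Monthly*, 92:733–734, 1985.
- A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.
- P. Lezeau and M. Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.
- W. Rudin. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.
- E. Villa. On the local approximation of mean densities of random closed sets. *Bernoulli*, 20:1–27, 2014.
- Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.*, 264:495–515, 1983.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
- S. Zhang, Z. Shen, S. Chen, Y. Yu, and H. Yu. Boundary mass in feature space as a label-budget diagnostic for representations. arXiv:2611.11525, 2026.

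# Appendix

## A Background

We write $|E|$ for Lebesgue measure and $z=(z',z_m)\in\mathbb R^{m-1}\times\mathbb R$. The space $\mathbb R^0$ is a point of measure one. Constants $C$ may change from line to line. The classes $\mathrm{Lip}^a$ are closed under composition, and the inverse function theorem holds in them for $a>1$. We use the following published results.

**(F1) Differentiation** [Rudin, 1987, Ch. 7]. If $\lambda$ is Radon and $V$ is a bounded Borel set with $|V|>0$, then $\lambda(b+tV)/|tV|\to\mathcal D\lambda(b)$ as $t\downarrow0$, for almost every $b$.

**(F2) Minkowski content** [Ambrosio et al., 2000, Theorems 2.56 and 2.104]. If $S$ is admissible, then $\sigma\le C\eta$. If $S$ is also compact, then $|S_{\oplus t}|/(2t)\to\mathcal H^{m-1}(S)$.

**(F3) Coarea** [Federer, 1969, 3.2.12 and 2.10.25]. Let $\Phi:\mathbb R^j\to\mathbb R^m$ be locally Lipschitz, with $j\ge m$. For Borel $h\ge0$,

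$$\int h\sqrt{\det(D\Phi D\Phi^\top)}\,dx=\int_{\mathbb R^m}\int_{\Phi^{-1}(b)}h\,d\mathcal H^{j-m}\,db.$$

Moreover, if $\mathcal H^{k+m}(E)=0$, then $\mathcal H^k(E\cap\Phi^{-1}(b))=0$ for almost every $b$.

**(F4) Near-critical values** [Yomdin and Comte, 2004, Ch. 7]. Let $\Pi:\mathbb R^d\to\mathbb R^m$ be a polynomial map, with $d\ge m$. Let $E$ lie in a ball of radius $\rho$, and suppose the ordered singular values of $D\Pi$ are at most $\lambda_1\ge\dots\ge\lambda_m$ on $E$. Then $\Pi(E)$ is covered by $C\sum_{i=0}^m\lambda_1\cdots\lambda_i(\rho/\ell)^i$ balls of radius $\ell$. The constant depends only on $d$, $m$, and the degree.

**(F5) Semialgebraic paths** [Yomdin and Comte, 2004, Ch. 4]. A compact semialgebraic subset of a ball of radius $R$ has at most $C$ connected components. Any two points of one component are joined within it by a path of length at most $CR$. The constant depends only on the ambient dimension and on the number and degrees of the defining polynomials.

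**(F6) Error bound** [Hoffman, 1952]. The distance from $x$ to a nonempty polyhedron $\{y:My\le c\}$ is at most $C_M\|(Mx-c)_+\|$.

## B Proof of Theorem 1 (Boundary-Tube Constant)

Let $\overline M(b)$ and $\underline M(b)$ be the upper and lower limits of $Q(S_{\oplus t}+b)/t$. Put $D_\lambda=\mathcal D(Q\ominus\lambda)$. This is additive in $\lambda$, and $\int D_\lambda\le\lambda(\mathbb R^m)$. Steps 1–4 use only that $Q(\mathbb R^m)\le1$.

**Step 1: Comparison principle.** We have $\int\lambda(z-b-tV)\,dQ(z)=(Q\ominus\lambda)(b+tV)$. Suppose sets $E_t$ satisfy

$$\mathbf 1_{E_t}(y)\le c\,t^{1-m}\lambda(y-tV)$$

for all $y$ and all small $t$. Setting $y=z-b$, integrating against $Q$, and applying (F1) gives

$$\limsup_{t\downarrow0}Q(E_t+b)/t\le c|V|D_\lambda(b)\quad\text{a.e.}$$

The reversed pointwise inequality gives the corresponding bound on the lower limit.

**Step 2: Almost flat pieces.** Suppose $S$ is compact. Fix $\delta\in(0,1/4)$ and put $\epsilon=\delta^m$. By rectifiability, $\eta\ll\mathcal H^{m-1}$, and inner regularity, there are finitely many disjoint compact sets $K_i\subset S$ with the following properties. Each lies in a rotated graph $\Gamma_i$ of a $\delta$-Lipschitz function on $\mathbb R^{m-1}$, and their union $K$ satisfies $(\eta+\sigma)(S\setminus K)<\epsilon$.

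Let $\lambda_i$ be Lebesgue measure lifted to $\Gamma_i$, so that $\lambda_i\le\mathcal H^{m-1}|_{\Gamma_i}\le(1+\delta)\lambda_i$. Choose open sets $U\supset S$ and $U_i\supset K_i$ with

$$\eta(U\setminus K)<\epsilon,\qquad\sum_i\lambda_i(U_i\setminus K_i)<\epsilon.$$

Let $\omega$ be the volume of the unit ball of $\mathbb R^{m-1}$.

**Step 3: Lower bound.** In the coordinates of $\Gamma_i$, the cylinder $V^-=\{\|y'\|\le\delta,\ |y_m|\le1-\delta\}$ lies in the closed unit ball. Hence

$$\mathbf 1_{(K_i)_{\oplus t}}(y)\ge\omega^{-1}(\delta t)^{1-m}\lambda_i\big(K_i\cap(y-tV^-)\big).$$

The tubes around the $K_i$ are disjoint for small $t$. Step 1 gives $\underline M\ge2\frac{1-\delta}{1+\delta}D_{\sigma|_K}$ almost everywhere.

**Step 4: Upper bound.** Let $V^+=\{\|y'\|\le1,\ |y_m|\le1+2\delta\}$. If $y\in(K_i)_{\oplus t}$, then $y-tV^+$ contains the whole part of $\Gamma_i$ over $B(y',t)$. It also lies in $U_i$ for small $t$. Hence

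$$\mathbf 1_{(K_i)_{\oplus t}}(y)\le\omega^{-1}t^{1-m}\lambda_i\big(U_i\cap(y-tV^+)\big).$$

We use this with $(1+\delta)t$ in place of $t$.

The rest of the tube is controlled by $\eta$, as in the classical proof of (F2). Let $y\in S_{\oplus t}\setminus K_{\oplus(1+\delta)t}$, and choose $z\in S$ within distance $t$ of $y$. For small $t$, the ball $B(z,\delta t)$ lies in $(U\setminus K)\cap B(y,2t)$. Thus

$$1\le(\delta t)^{1-m}\eta\big((U\setminus K)\cap B(y,2t)\big).$$

Combining these bounds through Step 1 gives, almost everywhere,

$$2\tfrac{1-\delta}{1+\delta}D_\sigma-e_\delta\le\underline M\le\overline M\le2(1+\delta)(1+2\delta)D_\sigma+e_\delta,$$

where $e_\delta\ge0$ and $\int e_\delta\le C\delta^{1-m}\epsilon=C\delta$. Along $\delta=2^{-j}$ these integrals are summable, so $e_\delta\to0$ almost everywhere. This proves the compact case.

**Step 5: Unbounded boundaries.** Fix $R$ and let $Q_j=Q|_{B(0,j)}$. For $\|b\|<R$ and $t\le1$, both sides of the theorem for $Q_j$ depend only on $S\cap\overline B(0,j+R+1)$. The compact case therefore applies to $Q_j$.

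We have $\mathbf 1_{S_{\oplus t}}(y)\le t^{1-m}\eta(B(y,2t))$ and $\sigma\le C\eta$. So $Q-Q_j$ contributes at most $C\,\mathcal D((Q-Q_j)\ominus\eta)$ to $\overline M$ and to $2D_\sigma$. These functions decrease with $j$. Their integrals over $B(0,R)$ are at most $C\int_{\|z\|\ge j}\eta(B(z,R))\,dQ(z)$, which tends to zero. Hence they tend to zero almost everywhere. ∎

## C Proof of Theorem 2 (Pushforward Law)

**Step 1: Decomposition.** Partition $S$ into Borel sets $S_0,S_1,S_2,\dots$ with $\mathcal H^{m-1}(S_0)=0$, so that each other piece has the following form after a rotation. It equals $\{(y,\gamma(y)):y\in G\}$, where $G$ is bounded and $\gamma:\mathbb R^{m-1}\to\mathbb R$ is locally Lipschitz and differentiable at each point of $G$. On this piece,

$$\nu=\pm\nabla\phi/J,\qquad\phi(z)=z_m-\gamma(z'),\qquad J=\|\nabla\phi\|.$$

If $S$ has order $r$, we can take every $\gamma$ in $\mathrm{Lip}^r$.

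The set $\mathbb R^d\times S_0$ is $\mathcal H^{d+m-1}$-null. Apply the second part of (F3) to $(x,z)\mapsto T(x)-z$ and project the fibers to $\mathbb R^d$. This gives $\mathcal H^{d-1}(T^{-1}(S_0+b))=0$ for almost every $b$.

**Step 2: Coordinates on one piece.** Fix $i\ge1$, write $T=(T',T_m)$, and define

$$F_{b'}(x)=\phi(T(x)-(b',0)),\qquad\Phi(x,b')=(b',F_{b'}(x)).$$

Let $E=\{(x,b'):T'(x)-b'\in G\}$. For $z\in S_i$, the substitution $b'=T'(x)-z'$ gives $T(x)-z=\Phi(x,b')$ and $d\sigma=J\,db'$. Therefore

$$Q\ominus\sigma|_{S_i}=\Phi_\#(pJ\mathbf 1_E\,dx\,db').$$

At points of $E$ where $DT(x)$ exists, the chain rule applies, and row reduction gives

$$\sqrt{\det(D\Phi D\Phi^\top)}=\|\nabla F_{b'}\|=J\,\|DT^\top\nu\|.$$

Let $E^+$ and $E^0$ be the sets of such points where this quantity is positive and zero, respectively. By Rademacher's theorem they cover almost all of $E$.

**Step 3: Coarea.** By (F3), the image of $pJ\mathbf 1_{E^+}\,dx\,db'$ has density

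$$b\mapsto\int_{\Sigma_b\cap T^{-1}(S_i+b)}\frac{p}{\|DT^\top\nu\|}\,d\mathcal H^{d-1}.$$

Taking $h=\mathbf 1_{E\setminus E^+}$ in (F3) shows that $T^{-1}(S_i+b)\setminus\Sigma_b$ is $\mathcal H^{d-1}$-null for almost every $b$.

The set $E^0$ gives the part $\tau_i$ of $\tau$ that comes from $S_i$. By Fubini's theorem,

$$\tau_i(db)=\tau_{b'}(db_m)\,db',\qquad\tau_{b'}=(F_{b'})_\#\big(pJ\,\mathbf 1_{E^0}(\cdot,b')\,dx\big).\tag{3}$$

Summing over $i$ gives $Q\ominus\sigma=\tfrac12\Lambda\,db+\tau$. Theorem 1 completes the proof. ∎

## D Proofs of Theorem 3 and Corollary 1 (Sharp Threshold)

### D.1 Vanishing of the defect

**Lemma 1 (Flatness).** Let $H$ be a $\mathrm{Lip}^a$ map on an open set. At almost every point $x$ where $DH(x)=0$, we have $H(x+h)-H(x)=o(\|h\|^a)$.

*Proof.* This is a standard density argument. For $a=1$ it is the definition of the derivative. Otherwise write $a=j+\alpha$ with $j\ge1$. A $C^1$ function has zero derivative at density points of its zero set. By induction, almost every point of $\{DH=0\}$ lies in

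$$Z=\{DH=0,\dots,D^jH=0\}.$$

Taylor's formula gives $\|DH(y)\|\le C\operatorname{dist}(y,Z)^{a-1}$ locally. At a density point $x$ of $Z$, we have $\operatorname{dist}(y,Z)=o(\|y-x\|)$. Integrate along the segment from $x$ to $x+h$. ∎

**Lemma 2 (Two-scale covering).** Let $F$ be a real function defined near a set $E\subset\mathbb R^k\times\mathbb R^l$. Suppose that at each $(y,w)\in E$,

$$F(y+h,w)-F(y,w)=o(\|h\|^r),\qquad F(y,w+h)-F(y,w)=o(\|h\|^s).$$

If $k/r+l/s\le1$, then $F(E)$ is null.

*Proof.* We may assume that $E$ lies in a unit cube. Fix $\epsilon>0$. Let $E_j$ consist of the points at which both differences are defined and bounded by $\epsilon\|h\|^r$ and $\epsilon\|h\|^s$, respectively, for $\|h\|\le1/j$. These sets increase to $E$.

For small $\delta$, cover the cube by at most $C/\delta$ boxes with side $\delta^{1/r}$ in the $y$ directions and $\delta^{1/s}$ in the $w$ directions. Let $(y,w)$ and $(\tilde y,\tilde w)$ be points of $E_j$ in one box. Comparing each with $(y,\tilde w)$ shows that their $F$-values differ by at most $C\epsilon\delta$. Thus $F(E_j)$ has outer measure at most $C\epsilon$, with $C$ independent of $j$ and $\epsilon$. Let $j\to\infty$ and then $\epsilon\to0$. ∎

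*Proof of Theorem 3(i).*

**Step 1: Reduction to one slice.** It suffices to show that every $\tau_{b'}$ in (3) is singular. Indeed, $(\mathcal D\tau_i)\,db\le\tau_i$. Testing on rational intervals gives $\mathcal D\tau_i(b',c)\,dc\le\tau_{b'}$ for almost every $b'$, and singularity then forces $\mathcal D\tau_i=0$. A countable sum of singular measures is singular.

Fix $b'$, put $F=F_{b'}$, and let $Z=\{x:(x,b')\in E^0\}$. On $Z$ we have $\nabla F=0$ and $\operatorname{rank}DT\le\kappa$. We show that $F$ maps almost all of $Z$ into a null set.

**Step 2: The case $s\le r$.** Here $F\in\mathrm{Lip}^s$ and $d/s=\theta\le1$. Apply Lemma 1, and then Lemma 2 with $k=0$.

**Step 3: The case $r<s$.** Now $T$ is $C^1$. Fix $k\le\kappa$, and let $Z_k$ be the part of $Z$ where $DT$ has rank $k$. Near each point of $Z_k$, choose $k$ components of $T$ with independent differentials and complete them to a $\mathrm{Lip}^s$ chart $(y,w)\in\mathbb R^k\times\mathbb R^{d-k}$. Countably many such charts cover $Z_k$, and they preserve null sets. After reordering components, $T=(y,H(y,w))$ in the chart, and $D_wH=0$ on $Z_k$.

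Lemma 1 applied to $F\in\mathrm{Lip}^r$ gives the first hypothesis of Lemma 2 at almost every point of $Z_k$. Lemma 1 applied to each $H(y,\cdot)$ gives

$$H(y,w+h)-H(y,w)=o(\|h\|^s)$$

at almost every point of each slice of $Z_k$. This is a Borel condition, so it holds almost everywhere on $Z_k$ by Fubini's theorem. Since $\phi$ is locally Lipschitz, the second hypothesis follows. Finally, $k/r+(d-k)/s\le\theta\le1$, so Lemma 2 applies. ∎

*Proof of the positive part of Corollary 1(a).* The rank of $DT$ is locally constant on an open set of full measure on which $T$ is analytic. There the charts of Step 3 can be chosen analytic, with $H$ independent of $w$. Then $F$ is a $\mathrm{Lip}^r$ function of $k\le r$ variables. Apply Lemmas 1 and 2 in those variables and conclude by Step 1. ∎

### D.2 Dimension of the exceptional set

We prove the upper bound in Theorem 3(ii). If $m=1$, then $S$ is discrete and we may take $r=s$. Otherwise replace $r$ by $\min\{r,s\}$. Neither change affects $\theta$, and $\theta<1$ now gives $1<r\le s$.

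By Corollary 2(a), which is proved independently in Appendix E, every exceptional shift lies in

$$\mathcal N=\{T(x)-z:\ z\in S,\ DT(x)^\top\nu(z)=0\}.$$

By countable stability of dimension, we may restrict $x$ to a compact cube and $z$ to a compact piece of a graph $\{\phi=0\}$, where $\phi(z)=z_m-\gamma(z')$ and $\gamma\in\mathrm{Lip}^r(\mathbb R^{m-1})$. For small $\delta$, put

$$\rho=\delta^{1/s},\qquad\ell=\delta^{1/r}.$$

Then $\delta\le\ell\le\rho$. On bounded sets, $\nabla\phi$ varies by at most $C\delta^{\min\{r-1,1\}}\le C\delta/\ell$ over distances of order $\delta$. All constants below are independent of $\delta$.

**Step 1: Fix the horizontal shift.** Cover the bounded range of $b'$ by $C\delta^{1-m}$ balls of radius $\delta$. Fix one with center $b_0'$, and put $\phi_0=\phi(\cdot-(b_0',0))$. Let $E$ be the set of $x$ that produce a shift $b=T(x)-z\in\mathcal N$ with $b'$ in this ball. For such a point, $|b_m-\phi_0(T(x))|\le C\delta$, and $v=\nabla\phi(z)$ satisfies

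$$1\le\|v\|\le C,\qquad DT(x)^\top v=0,\qquad\|v-\nabla\phi_0(T(x))\|\le C\delta/\ell.\tag{4}$$

We will cover $\phi_0(T(E))$ by $C\delta^{-\theta}$ intervals of length $C\delta$.

**Step 2: Approximate the representation.** Cover the input cube by $C\rho^{-d}$ closed cubes of side $\rho$. On one such cube $I$, with center $x_0$, the Taylor polynomial $\widetilde T$ of degree $\lceil s\rceil-1$ satisfies

$$\|T-\widetilde T\|\le C\delta,\qquad\|DT-D\widetilde T\|\le C\delta/\rho.$$

We claim that $\widetilde T(E\cap I)$ is covered by $C(\rho/\ell)^\kappa$ balls of radius $\ell$. If $d<m$, then $\kappa=d$ and the Lipschitz bound suffices. If $d\ge m$, then (4) shows that the $m$th singular value of $D\widetilde T$ is at most $C\delta/\rho$ on $E\cap I$. The others are bounded. By (F4), the number of balls needed is at most

$$C(\rho/\ell)^{m-1}+C(\delta/\rho)(\rho/\ell)^m\le C(\rho/\ell)^{m-1}.$$

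**Step 3: Approximate the boundary.** Fix one of these balls, with center $y_0$. Enlarge it to a closed ball $W$ of radius $C\ell$ containing both $T(x)$ and $\widetilde T(x)$ for all corresponding $x\in E\cap I$. On $W$, the Taylor polynomial $\widetilde\phi$ of $\phi_0$ of degree $\lceil r\rceil-1$ satisfies

$$|\phi_0-\widetilde\phi|\le C\delta,\qquad\|\nabla\phi_0-\nabla\widetilde\phi\|\le C\delta/\ell.$$

Each corresponding $x$ has $|\phi_0(T(x))-\widetilde\phi(\widetilde T(x))|\le C\delta$. By (4), it also belongs to the compact set $Y$ of all $x\in I$ such that $\widetilde T(x)\in W$ and some vector $v$ satisfies

$$\|v-\nabla\widetilde\phi(\widetilde T(x))\|\le C\delta/\ell,\qquad\|D\widetilde T(x)^\top v\|\le C\delta/\rho.\tag{5}$$

**Step 4: Bound the oscillation.** The rescaled graph

$$\widehat Y=\Big\{\Big(\frac{x-x_0}\rho,\frac{\widetilde T(x)-y_0}\ell\Big):x\in Y\Big\}$$

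lies in a ball of radius $C$. By quantifier elimination, it is semialgebraic of bounded complexity. By (F5), it has at most $C$ components, and two points of a component are joined in it by a path of length at most $C$.

Parametrize such a path by arc length. Write $x$ and $y=\widetilde T(x)$ for its unscaled coordinates, so that $\|\dot x\|\le\rho$ and $\|\dot y\|\le\ell$. At almost every time, a vector $v$ from (5) gives

$$|\nabla\widetilde\phi(y)\cdot\dot y|\le\|\nabla\widetilde\phi(y)-v\|\,\|\dot y\|+\|D\widetilde T(x)^\top v\|\,\|\dot x\|\le C\delta.$$

Hence $\widetilde\phi(\widetilde T(Y))$ is covered by $C$ intervals of length $C\delta$.

**Step 5: Count.** The number of pairs $(I,W)$ is at most $C\rho^{-d}(\rho/\ell)^\kappa=C\delta^{-\theta}$. With Step 1, this covers the restricted part of $\mathcal N$ by $C\delta^{-(m-1+\theta)}$ sets of diameter $C\delta$. ∎

### D.3 Constructions

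Start from $[0,1]$. At stage $n\ge1$, remove a centered open gap of length $\ell_n=2^{-n}n^{-2}$ from each of the $2^{n-1}$ remaining intervals. The limit set $K$ has measure $1-\pi^2/12>0$. For $x\in K$, let $\xi_n(x)$ be $0$ or $1$ according as $x$ lies to the left or right of its stage-$n$ gap. Under normalized Lebesgue measure on $K$, these digits are independent and uniform.

**Lemma 3 (Digit staircase).** Let $1\le e_1<e_2<\cdots$ be integers with $e_n\ge an+\sqrt n-C$ for some $a\ge1$. There is an increasing homeomorphism $f$ of $\mathbb R$, depending only on $(e_n)$, with the following properties. It lies in $C^1\cap\mathrm{Lip}^a$, and in $C^a$ if $a$ is an integer. Its derivative is bounded and vanishes on $K+2\mathbb Z$. Finally,

$$f(x+2j)=j+\sum_n\xi_n(x)2^{-e_n}\qquad(x\in K,\ j\in\mathbb Z).$$

*Proof.* Put $t_n=\sum_{l>n}2^{-e_l}$ and $h_n=2^{-e_n}-t_n$. Since $e_n-n\to\infty$, the sequence omits infinitely many integers. Thus $t_0<1$, $0<h_n\le2^{-e_n}$, and $2^nt_n\to0$.

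Fix a smooth function $\beta$ of integral one that is positive on $(0,1)$ and zero elsewhere. On each stage-$n$ gap $(c,c+\ell_n)$, put $v_n(x)=h_n\ell_n^{-1}\beta((x-c)/\ell_n)$. On $(1,2)$, put $v_0(x)=(1-t_0)\beta(x-1)$. Set these functions to zero on the rest of $[0,2]$ and extend them with period 2.

For $n\ge1$, the $C^{a-1}$ norm of $v_n$ (a Hölder norm if $a$ is not an integer) is at most

$$C2^{-e_n}\ell_n^{-a}\le Cn^{2a}2^{-\sqrt n}.$$

This is summable. Hence $f(x)=\int_0^x\sum_{n\ge0}v_n$ has the stated regularity, and $f'=0$ on $K+2\mathbb Z$. It is strictly increasing because $f'>0$ on a dense open set.

Since $t_{n-1}=h_n+2t_n$ and $2^nt_n\to0$, the function $f$ rises by $t_n$ across each interval remaining after stage $n$. Choosing the right interval at stage $n$ therefore adds $t_n+h_n=2^{-e_n}$. The rise over a full period is one. ∎

Given $k\le\kappa$ and staircases $f_1,\dots,f_d$ with exponents $e_{i,n}$, define

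$$T(x)=\Big(x_1,\dots,x_k,0,\dots,0,\sum_{i>k}f_i(x_i)\Big),\qquad S=\Big\{z:z_m+\sum_{i\le k}f_i(z_i)=0\Big\}.\tag{6}$$

The set $S$ is a Lipschitz graph, so it is $Q$-admissible. With $\tilde b=(b_1,\dots,b_k,0,\dots,0)\in\mathbb R^d$, the function of Appendix C is

$$F_{b'}(x)=\sum_{i=1}^df_i(x_i-\tilde b_i).$$

**Lemma 4.** If every positive integer occurs exactly once among the $e_{i,n}$, and $p$ is continuous and positive, then $\Delta>0$ almost everywhere.

*Proof.* On $K^d+\tilde b+(2j,0,\dots,0)$ we have $\nabla F_{b'}=0$ and $J=1$. Under normalized Lebesgue measure on this set, the binary digits of $F_{b'}-j$ are independent and uniform. Thus $F_{b'}$ is uniform on $[j,j+1]$. Summing (3) over the pieces of the graph, we find that $\tau$ dominates $c_j(b')\,db$ on $\{j<b_m<j+1\}$. Here $c_j(b')>0$ is $|K|^d$ times the minimum of $p$ on the translated set. ∎

For Theorem 3, take $k=\kappa$ if $r<s$, and $k=0$ otherwise. Put $a_i=r$ for $i\le k$ and $a_i=s$ for $i>k$, so that $\sum_i1/a_i=\theta$. List all pairs $(i,n)$ in nondecreasing order of $a_in$, and let $R(i,n)$ be the position of $(i,n)$. Counting earlier pairs gives

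$$R(i,n)\ge n,\qquad R(i,n)\ge\sum_{l=1}^d\Big(\frac{a_in}{a_l}-1\Big)=\theta a_in-d.\tag{7}$$

*Proof of Theorem 3(iii).* Take $e_{i,n}=R(i,n)$. Since $\theta>1$, (7) lets us apply Lemma 3 with $a=a_i$. The map and graph in (6) then have the required smoothness. Lemma 4 and Theorem 2 finish the proof. ∎

*Proof of sharpness in Theorem 3(ii).* Put $e(R)=\lfloor R/\theta+\sqrt R\rfloor$, which is strictly increasing, and take $e_{i,n}=e(R(i,n))$. By (7), Lemma 3 again applies with $a=a_i$. Let $p$ be continuous, compactly supported, and positive on $[0,2]^d$. Put

$$\mathcal C=\Big\{\sum_R\zeta_R2^{-e(R)}:\zeta_R\in\{0,1\}\Big\}.$$

Fix $b\in[0,1]^{m-1}\times\mathcal C$, and suppose $2^{-e(R)}\le t<2^{-e(R-1)}$. Consider the points of $K^d+\tilde b$ whose first $R$ listed digits agree with those of $b_m$. They form a set of measure $2^{-R}|K|^d$, on which

$$\operatorname{dist}(T(x),S+b)\le|F_{b'}(x)-b_m|\le2^{-e(R)}\le t.$$

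The tube ratio is therefore at least $c\,2^{e(R-1)-R}$ with $c>0$, and this tends to infinity.

Independent uniform digits define a probability measure on $\mathcal C$. It gives each dyadic interval of length $2^{-j}$ mass at most $2^{-(\theta-o(1))j}$. The mass distribution principle, applied to its product with Lebesgue measure, shows that $[0,1]^{m-1}\times\mathcal C$ has dimension at least $m-1+\theta$. Appendix D.2 gives the reverse bound. ∎

*Proof of the counterexamples in Corollary 1.* For $r<\kappa$, use the construction for Theorem 3(iii) in input dimension $\kappa$, with any $s>r$. The map (6) is then linear. Add $d-\kappa$ independent Gaussian inputs that the map ignores. This leaves $Q$ and $\tau$ unchanged.

For (b), take $m=d$ and $k=d-1$. Let $e_{d,n}=n^2$. For $i<d$, let $e_{i,n}$ be the $((d-1)(n-1)+i)$th positive nonsquare. The $N$th nonsquare is at least $N+\lfloor\sqrt N\rfloor$. Lemma 3 therefore gives $f_i\in C^{d-1}$ for $i<d$, and $f_d\in C^\infty$. The map $T(x)=(x_1,\dots,x_{d-1},f_d(x_d))$ is a $C^\infty$ homeomorphism, and Lemma 4 applies. ∎

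## E Proofs of Theorem 4 and Corollary 2 (Prescribed Heads)

*Proof of Theorem 4.* We show that for each $L>0$,

$$\lim_{t\downarrow0}\frac{P(\{u\le t\}\cap\Sigma_{\oplus Lt})}{t}=\int_\Sigma p\sum_\pm\min\{L,1/a_\pm\}\,d\mathcal H^{d-1}.\tag{8}$$

Since $Q(S_{\oplus t})=P(u\le t)$, the theorem then follows by monotone convergence as $L\to\infty$.

**Step 1: Cover the tube by slabs.** Since $p$ has compact support, we may replace $\Sigma$ in (8) by its intersection with a large closed ball. Then $p$ is bounded near $\Sigma$.

Fix $\epsilon\in(0,1)$. By rectifiability and Egorov's theorem, finitely many disjoint compact sets $K_i\subset\Sigma$ cover all but $\epsilon$ of its $\mathcal H^{d-1}$-measure and have the following properties. Each lies in a $C^1$ graph over a hyperplane $e_i^\perp$, where $e_i$ is a unit vector. On $K_i$, the vector $n$ is the graph normal, $n\cdot e_i\ge1-\epsilon$, and the limits $a_\pm$ are uniform and hence continuous. We may orient $n$ in this way because reversing it only swaps $a_+$ and $a_-$.

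The slabs $V_i=\{x+he_i:x\in K_i,\ |h|\le Lt\}$ lie in $\Sigma_{\oplus Lt}$ and are disjoint for small $t$. Their volumes are $2Lt\int_{K_i}n\cdot e_i\,d\mathcal H^{d-1}$. By (F2), the rest of the tube has probability at most $CL\epsilon t+o(t)$.

**Step 2: Rates along a slab.** Write $e=e_i$, and let $x$ be a density point of $K_i$ in its graph. The point $x+h(e-(n\cdot e)n)$ lies on the tangent plane at $x$, so it is within $o(|h|)$ of some $x_h\in K_i$. Continuity of the normal gives

$$x+he=x_h+h\,(n(x)\cdot e)\,n(x_h)+o(|h|).$$

Since $u$ is locally Lipschitz and the rates are uniform and continuous on $K_i$,

$$u(x+he)=|h|\,(n(x)\cdot e)\,a_{\operatorname{sgn}h}(x)+o(|h|).$$

**Step 3: Integrate.** By Fubini's theorem,

$$\frac{P(V_i\cap\{u\le t\})}t=\int_{K_i}(n\cdot e)\int_{-L}^Lp(x+the)\,\mathbf 1\{u(x+the)\le t\}\,dh\,d\mathcal H^{d-1}(x).$$

By Step 2 and dominated convergence, this tends to $\int_{K_i}p\sum_\pm\min\{L\,n\cdot e,\,1/a_\pm\}\,d\mathcal H^{d-1}$. Sum over $i$ and let $\epsilon\to0$ to obtain (8). ∎

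*Proof of Corollary 2.* In each case we check that $\Sigma$ is admissible, that the rates exist, and that on every compact set there is $c>0$ with

$$u(x)\ge c\min\{1,\operatorname{dist}(x,\Sigma)\}.\tag{9}$$

This bound gives $\mathcal E=0$. It also gives $\limsup_{t\downarrow0} P(u\le t)/t<\infty$ by (F2), so $\Lambda_*<\infty$.

(a) Locally $S=\{\phi=0\}$, where $\phi$ is $C^1$ with nonzero gradient. By hypothesis $\nabla(\phi\circ T)\ne0$ on $\Sigma$, so $\Sigma$ is a closed $C^1$ hypersurface. Near each of its points, both $u$ and $\operatorname{dist}(\cdot,\Sigma)$ are comparable to $|\phi\circ T|$. Compactness gives (9). A first-order expansion gives $a_\pm=|\nu\cdot DT\,n|$. This equals $\|DT^\top\nu\|$, because $n$ is parallel to $DT^\top\nu$.

(b) The set $\Sigma$ is a finite union of polyhedra of dimension at most $d-1$, so it is admissible. Near $x\in\Sigma$, the map $T$ is affine along each ray from $x$, and $S$ is a cone near $T(x)$. Hence the rates exist. Let $Y$ be one of the polyhedra on which $T$ is affine, and $W$ one of those forming $S$. If $Y\cap T^{-1}(W)$ is nonempty, (F6) gives $\operatorname{dist}(x,\Sigma)\le C\operatorname{dist}(T(x),W)$ on $Y$. Otherwise $\operatorname{dist}(T(x),W)$ has a positive lower bound on each compact subset of $Y$. There are finitely many pairs $(Y,W)$, so (9) follows.

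(c) Here $\Sigma$ is admissible and $S=T(\Sigma)$, so (9) follows from the Lipschitz bound on $T^{-1}$. Let $T$ be differentiable at $x\in\Sigma$, and put $M=DT(x)$, which is invertible. A nearest point of $S$ to $T(x\pm hn)$ has the form $T(y)$ with $y\in\Sigma$ and $\|y-x\|\le Ch$. Expanding $T$ and $\Sigma$ to first order at $x$ gives

$$a_\pm=\operatorname{dist}\big(Mn,\,M(n^\perp)\big)=\frac1{\|M^{-\top}n\|}.\qquad∎$$
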